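\documentclass[11pt,a4paper]{elsarticle}
\usepackage[utf8]{inputenc}
\usepackage{a4wide}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage{hyperref}
\SetKwInput{KwData}{Input}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\PML}{\mathrm{PML}}
\newcommand{\POne}{\mathrm{P}_1}
\newcommand{\NP}{\textsc{NP}}
\newcommand{\PSpace}{\textsc{PSpace}}
\newcommand{\ExpTime}{\textsc{ExpTime}}
\newcommand{\NExpTime}{\textsc{NExpTime}}
\newcommand{\ExpSpace}{\textsc{ExpSpace}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vp}{\mathbf{p}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\codim}{\operatorname{codim}}
\newcommand{\Real}{\mathrm{Real}}
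\newcommand{\Supp}{\mathrm{Supp}}
\newcommand{\Node}{\mathsf{Node}}
\newcommand{\Clause}{\mathsf{Clause}}
\newcommand{\Ptr}{\mathsf{Ptr}}
\newcommand{\Lit}{\mathsf{Lit}}
\newcommand{\act}{\mathit{act}}
\newcommand{\lit}{\mathit{lit}}

\begin{document}

\begin{frontmatter}
\title{Transitive Modal Logic Meets Presburger Arithmetic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
\noindent In Presburger modal logic a world may impose linear inequalities and
congruences on the numbers of its successors that satisfy given formulae. We
prove that satisfiability over finite transitive frames is $\ExpSpace$-complete.
The lower bound needs only equicardinality and a single statement ``at most
one''. We also classify the fragments given by thresholds, cardinality
comparisons and congruences over these frames. Thresholds alone are known to be
$\NExpTime$-complete. We show that comparisons alone are $\ExpTime$-complete and
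that adding congruences never raises the complexity. The $\ExpSpace$ bound
extends to several transitive relations with global counting, provided that each
constraint refers to one relation.
\end{abstract}

\begin{keyword}
finite satisfiability \sep computational complexity \sep modal logic \sep
transitivity \sep Presburger arithmetic
\end{keyword}
\end{frontmatter}

\section{Introduction}

There are three common ways to let a logic count: by thresholds (``at least
five''), by congruences (``an even number'') and by comparisons (``as many as'',
``most''). Bednarczyk~\cite{Bednarczyk} combined all three in the one-variable
logic~$\POne$ and showed that the combination costs nothing, since finite
satisfiability stays in~$\NP$. The same happens in modal logic. Presburger modal
logic, here called~$\PML$, applies the constraints of~$\POne$ to the successors
of a world. Over arbitrary finitely branching frames it is
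$\PSpace$-complete~\cite{DemriLugiez}, like basic modal logic. Over Euclidean
frames it reduces to~$\POne$, as pointed out in~\cite{Bednarczyk}. Even the
guarded two-variable fragment with local Presburger constraints has an
$\ExpTime$-complete finite satisfiability problem~\cite{BenediktLuTan}.

Transitive frames are harder, because counting destroys the tree-model property.
An upper bound on the number of successors of a world forces these successors to
share their own successors. For thresholds, Kazakov, Sattler and
Zolin~\cite{KSZ} proved decidability, and Kazakov and Pratt-Hartmann~\cite{KP}
proved $\NExpTime$-completeness. For the comparison modality ``at least as many
$\varphi$ as $\psi$'' studied in~\cite{BenthemIcard}, Feng~\cite{Feng} recently
gave an axiomatization over transitive frames and derived decidability from the
completeness proof. As far as we know, the published results treat these two
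kinds of counting separately and give no tight bound for the second.

\subsection{Our contribution}

We prove that $\PML$ is $\ExpSpace$-complete over finite transitive frames
(Theorem~\ref{thm:main}). The same holds over finite serial transitive frames,
strict partial orders and partial orders. The class of all preorders, that is,
the frames of~$\mathrm{S4}$, is not covered by our method.

We then determine the complexity of all eight combinations of the three kinds of
counting over finite transitive frames (Theorem~\ref{thm:table}). Each entry of
the table is a completeness result and holds with or without congruences.
\begin{center}
\begin{tabular}{l|cc}
 & without comparisons & with comparisons\\ \hline
without thresholds & $\PSpace$ & $\ExpTime$\\
with thresholds & $\NExpTime$ & $\ExpSpace$
\end{tabular}
\end{center}
The left column without congruences is due to Ladner~\cite{Ladner} and
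to~\cite{KP}. Unless $\NExpTime=\ExpSpace$, thresholds and comparisons together
are therefore harder than either of them alone.

Finally, finite satisfiability stays in $\ExpSpace$ with any number of transitive
and non-transitive relations and with counting over the whole domain, if each
constraint refers to a single relation (Theorem~\ref{thm:many}). Without this
proviso the problem is undecidable (Proposition~\ref{prop:undec}).

\subsection{Our motivations}

One aim of~\cite{Bednarczyk} was to find the reach of Pratt-Hartmann's reduction
from counting to integer programming~\cite{PrattHartmann}, with the Euclidean
logics of~\cite{KP} as an application. Transitive frames are the other half
of~\cite{KP}, and there a model is no longer described by one system of
inequalities. They also matter in ontologies, where one counts the parts of an
object. Number restrictions on transitive roles were studied for this purpose
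in the description logic~$\mathcal{SOQ}$~\cite{GIJ}. The logic of
Theorem~\ref{thm:many} extends $\mathcal{SOQ}$, over finite models, by statements
such as ``most parts are metal''.

We reuse several ideas. Adjusting counts by copying worlds is also central
in~\cite{Feng}. Keeping rare types explicit goes back at least to the kings
of~\cite{GKV}, and our thresholds that grow with a dimension resemble
Rackoff's argument~\cite{Rackoff}. Section~\ref{sec:nocomp} bounds depth and
breadth in the spirit of~\cite{KP}. The two main new steps are
Lemma~\ref{lem:kernel}, which confines the sharing that matters to a world to a
set of exponential size, and Lemma~\ref{lem:request}, which uses an average to
ask for a successor with a prescribed binary address.

\section{Preliminaries}

A \emph{frame} is a finite set~$M$ of worlds with a binary relation~$R$. We write
$R(w)$ for the set of successors of~$w$ and say that $w$ \emph{sees} them. In a
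transitive frame the subframe generated by~$w$ is $\{w\}\cup R(w)$, so allowing
infinite but finitely branching transitive frames would not change
satisfiability.

In a transitive frame the \emph{cluster} of~$w$ consists of~$w$ and all $z$ with
$wRzRw$. The worlds of a cluster have the same successors. A successor of~$w$
outside its cluster is \emph{strict}. If $wRz$, then every strict successor
of~$z$ is a strict successor of~$w$. A list of worlds or clusters is
\emph{top-down} if each member comes after its strict successors.

We use the fact that $\ExpSpace$, $\ExpTime$ and $\PSpace$ are equal to
alternating exponential time, alternating polynomial space and alternating
polynomial time, respectively~\cite{CKS}.

\subsection{Linear algebra and integer linear programming}

Solvability of a linear system over~$\N$ is in~$\NP$~\cite{BoroshTreybig}. We
need two further facts about a matrix $D\in\Z^{d\times k}$ whose entries have
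absolute value at most~$\Delta\geq1$.

\begin{lemma}[\cite{Pottier}]\label{lem:pottier}
Every solution of $D\vx=0$ in $\N^k$ is a sum of solutions in $\N^k$ whose
entries are at most $(1+k\Delta)^d$.
\end{lemma}

\begin{lemma}[\cite{EisenbrandShmonin}]\label{lem:sparse}
If $D\vx=\mathbf b$ has a solution in $\N^k$, then it has one with at most
$2d\log_2(4d\Delta)$ non-zero entries.
\end{lemma}

\subsection{Syntax and semantics of the logic $\PML$}

Terms and formulae are given by
\[
t ::= a\cdot\sharp[\varphi]\mid t+t,\qquad
\varphi ::= p\mid\neg\varphi\mid\varphi\wedge\varphi\mid t\geq b\mid t\equiv_c b,
\]
where $p$ is a propositional letter, $a,b\in\Z$ and $c\geq1$. Numbers are written
in binary. Formulae of the last two forms are called \emph{constraints}. A
\emph{structure} is a frame with a valuation of the letters. The value of
$\sharp[\varphi]$ at a world is the number of its successors that
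satisfy~$\varphi$, and the other symbols have their usual meaning. A formula is
\emph{satisfiable} over a class of frames if it holds at some world of a
structure based on a frame from the class.

\subsection{Expressive power}

We abbreviate $\sharp[\varphi]\geq1$ by $\Diamond\varphi$ and
$\neg\Diamond\neg\varphi$ by $\Box\varphi$. All our fragments contain the Boolean
connectives and~$\Diamond$. In addition they may contain
\emph{thresholds} $\sharp[\varphi]\geq b$, \emph{congruences} $t\equiv_c b$, and
\emph{comparisons} $t\geq0$. Comparisons express majorities, percentages and the
\emph{equicardinality} $\sharp[\varphi]=\sharp[\psi]$, which is the modal form of
the H\"artig quantifier. Note that $\Box\varphi$ is equivalent to
$\sharp[\neg\varphi]=\sharp[\bot]$. When every world sees every world, $\PML$ is
the logic~$\POne$.

Along a path in a transitive frame a threshold changes its truth value at most
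once. A comparison may change it at every step.

\subsection{Types and labelled frames}

Fix a formula $\varphi$ of length~$n$. Let its constraint subformulae be
$\alpha_1,\dots,\alpha_d$, where $\alpha_j$ is $t_j\geq b_j$ or
$t_j\equiv_{c_j}b_j$. We may assume $d\geq1$. A \emph{type} assigns a truth value
to each letter of~$\varphi$ and to each inequality~$\alpha_j$, and a remainder
modulo~$c_j$ to each congruence~$\alpha_j$. A type thus determines a truth value
for every subformula. The set~$T$ of types has size~$2^{O(n)}$.

The \emph{vector} $v(u)\in\Z^d$ of a type~$u$ records what one successor of
type~$u$ contributes to the terms. Its $j$-th entry is the sum of the
coefficients~$a$ over those summands $a\cdot\sharp[\psi]$ of~$t_j$ for which $u$
satisfies~$\psi$. The \emph{target} $S(u)\subseteq\Z^d$ is the product of $d$
sets. The $j$-th set is $b_j+\N$ if $\alpha_j$ is an inequality true in~$u$, it
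is $b_j-1-\N$ if $\alpha_j$ is an inequality false in~$u$, and otherwise it is the
residue class chosen by~$u$. Any two targets are equal or disjoint.

We can write $S(u)=\mathbf b(u)+S^\circ(u)$, where $S^\circ(u)$ is a product of
sets $\N$, $-\N$ and~$c_j\Z$. The monoid $S^\circ(u)$ is generated by at most $2d$
vectors. The entries of these generators, of $\mathbf b(u)$ and of $v(u)$ are
bounded in absolute value by some $\Delta=2^{O(n)}$.

A \emph{labelled frame} is a frame with a map $\lambda\colon M\to T$. For a set
$X$ of worlds let $v(X)=\sum_{z\in X}v(\lambda(z))$. For an integer vector $\vx$
indexed by types let $v(\vx)=\sum_u\vx_u\,v(u)$. The \emph{characteristic vector}
$\chi_w\in\N^T$ counts the successors of~$w$ with each label. A world $w$ is
\emph{correct} if $v(\chi_w)\in S(\lambda(w))$, and a labelled frame is correct if
all its worlds are.

\begin{lemma}\label{lem:label}
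The formula $\varphi$ is satisfiable over a frame if and only if the frame has a
correct labelling in which some label satisfies~$\varphi$.
\end{lemma}

\begin{proof}
Given a structure, label each world by the type that describes it. Given a
correct labelling, read the valuation off the labels. By induction, a subformula
holds at~$w$ exactly when $\lambda(w)$ satisfies it. In the step for~$\alpha_j$,
the induction hypothesis shows that the value of~$t_j$ at~$w$ is the $j$-th entry
of~$v(\chi_w)$.
\end{proof}

\section{The finite satisfiability of $\PML$ over transitive frames}

\subsection{Overview of the method}

A world can always be given more successors of a type that it already sees. We
therefore equip each world~$w$ with a set $A(w)$ of types that it can accept in
arbitrarily large numbers. For such a type it only matters that some successor
has it, because the counts can be repaired afterwards. The remaining successors
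form the kernel of~$w$ and must be recorded exactly.

\begin{definition}
Consider a transitive labelled frame with a set $A(w)\subseteq T$ for each
world~$w$. The \emph{kernel} of~$w$ is
$K(w)=\{z\in R(w)\mid\lambda(z)\notin A(w)\}$. The frame with these sets is a
\emph{sketch} if for all $w,z$:
\begin{enumerate}
\item[(S1)] $wRz$ implies $A(z)\subseteq A(w)$;
\item[(S2)] $wRzRw$ implies $S(\lambda(w))=S(\lambda(z))$;
\item[(S3)] there are $\vx,\vp\in\N^{A(w)}$, with all entries of $\vp$ positive,
such that
\[
v(K(w))+v(\vx)\in S(\lambda(w))\quad\text{and}\quad v(\vp)\in S^\circ(\lambda(w)).
\]
\end{enumerate}
A \emph{demand} is a pair $(w,u)$ with $u\in A(w)$. It is \emph{met} if $w$ has a
successor labelled~$u$. A sketch is \emph{complete} if all its demands are met.
A set $X$ of worlds is \emph{closed} if $K(w)\subseteq X$ for all $w\in X$.
\end{definition}

A closed set with the induced structure is again a sketch, and unions of closed
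sets are closed. We show that complete sketches yield models, and that models
yield complete sketches covered by closed sets of exponential size. An
alternating algorithm then visits these closed sets one at a time. The last two
subsections prove the matching lower bound.

\subsection{From sketches to models}

We use the following operation of \emph{copying at a world~$w$} of a transitive
frame. Take a set $C$ of new worlds and choose for each $z\in C$ an original
$h(z)\in R(w)$. For an old world~$y$ put $R'(y)=R(y)\cup C$ if $y=w$ or $yRw$, and
$R'(y)=R(y)$ otherwise. For $z\in C$ put $R'(z)=R'(h(z))$.

The relation $R'$ is transitive. It suffices to check that $z\in R'(y)$ implies
$R'(z)\subseteq R'(y)$ when $y$ is old. If $z$ is old, then $R(z)\subseteq R(y)$,
and $z$ receives $C$ only if $y$ does. If $z$ is new, then
$h(z)\in R(w)\subseteq R(y)$ and the previous case applies to~$h(z)$. If $R$ is
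irreflexive, then no original receives~$C$, so $R'$ is irreflexive too.

\begin{lemma}\label{lem:inflate}
Every complete sketch extends to a correct transitive labelled frame in which
each new world has its label in one of the sets~$A(w)$. If the sketch is
irreflexive, then so is the extension.
\end{lemma}

\begin{proof}
We process the clusters of the sketch top-down and maintain two invariants.
First, the processed worlds and the new worlds are correct and see no unprocessed
world of the sketch. Second, for every unprocessed world~$y$, the successors with
labels outside $A(y)$ are exactly the members of the initial kernel~$K(y)$.

Let $w$ belong to the next cluster and take $\vx,\vp$ from~(S3). Choose $m$ so
large that, for each $u\in A(w)$, the world $w$ currently has at most
$\vx_u+m\vp_u$ successors labelled~$u$. By completeness it has at least one. Copy
at~$w$, giving each copy the label of its original, so that the number becomes
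exactly $\vx_u+m\vp_u$. Now
\[
v(\chi_w)=v(K(w))+v(\vx)+m\,v(\vp)\in S(\lambda(w)).
\]
By~(S2) the whole cluster of~$w$ is correct. Worlds processed or added earlier do
not see~$w$, so they are unaffected. Each copy has the label and the successors of
a world that is now processed or was added earlier. This gives the first
invariant. An unprocessed world~$y$ gains successors only if it sees~$w$, and then
their labels lie in $A(w)\subseteq A(y)$. This gives the second.
\end{proof}

\subsection{From models to sketches with small kernels}

Put
\[
H=\bigl(1+(|T|+2d+1)\Delta\bigr)^d,\qquad B=2H|T|,\qquad
N=(|T|+1)\bigl(|T|B^d+1\bigr)^{d+1}.
\]
Then $N=2^{O(n^4)}$. A set of worlds or a sketch is \emph{small} if it has at most
$N$ worlds.

\begin{lemma}\label{lem:kernel}
Every correct transitive labelled frame can be made into a complete sketch, with
$A(w)$ depending only on~$\chi_w$, so that each world $w$ lies in a small closed
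set $\cl(w)\subseteq\{w\}\cup R(w)$. Moreover, if $\cl(w)$ meets a cluster, then
every label of that cluster occurs in the intersection.
\end{lemma}

\begin{proof}
For $i\in\N$ let $L_i(w)$ be the subspace of $\Q^d$ spanned by the vectors $v(u)$
with $\chi_w(u)>B^i$. These spaces decrease as $i$ grows. Let $k=k(w)$ be the
largest $i$ with $\codim L_i(w)\geq i$. Then $0\leq k\leq d$ and
\[
k\leq\codim L_k(w)\leq\codim L_{k+1}(w)\leq k.
\]
Hence $L_k(w)=L_{k+1}(w)$, and this space has codimension~$k$. Call it $L(w)$ and
define
\[
A(w)=\{u\in T\mid\chi_w(u)>0\text{ and }v(u)\in L(w)\}.
\]
All demands are met. The kernel consists of the successors whose vectors lie
outside~$L(w)$, so $|K(w)|\leq|T|B^{k}$.

If $wRz$, then $\chi_z\leq\chi_w$ by transitivity. So $L_i(z)\subseteq L_i(w)$ for
all~$i$, which gives $k(z)\geq k(w)$ and $L(z)\subseteq L(w)$. This proves~(S1).
If in addition $k(z)=k(w)$, then the two spaces have equal dimension and coincide.
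Therefore
\begin{equation}\label{eq:drop}
wRz\quad\text{implies}\quad k(z)>k(w)\ \text{ or }\ K(z)\subseteq K(w).
\end{equation}
Condition~(S2) holds because the worlds of a cluster have the same characteristic
vector and distinct targets are disjoint.

For (S3), let $\vx$ be the restriction of $\chi_w$ to~$A(w)$. To find $\vp$, let
$\mathbf q_1,\mathbf q_2,\dots$ be the generators of $S^\circ(\lambda(w))$ and
consider the system
\[
\sum_{u\in T}x_u\,v(u)-\sum_i s_i\,\mathbf q_i-y\,\mathbf b(\lambda(w))=0 .
\]
As $w$ is correct, it has a solution over $\N$ with $x_u=\chi_w(u)$ and $y=1$.
By Lemma~\ref{lem:pottier} this solution is a sum of solutions with entries at
most~$H$. Discard the summands in which $y>0$, or $x_u>0$ for some
$u\notin A(w)$. There are at most $1+|K(w)|\leq2|T|B^k$ of them, so together they
contribute at most $B^{k+1}$ to each~$x_u$. The other summands add up to a vector
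$\vp'\in\N^{A(w)}$ with $v(\vp')\in S^\circ(\lambda(w))$, and $\vp'_u>0$ whenever
$\chi_w(u)>B^{k+1}$.

Since $L(w)=L_{k+1}(w)$, the vectors of the types in the support of $\vp'$
span~$L(w)$. Let $\mathbf 1$ be the all-ones vector on~$A(w)$. As
$v(\mathbf 1)\in L(w)$, we have $g\,v(\mathbf 1)=v(\vz)$ for some integer $g\geq1$
and some integer vector $\vz$ that vanishes outside the support of~$\vp'$. For
large~$m$ the vector $\vp=m\vp'+g\mathbf 1-\vz$ is positive on $A(w)$, and
$v(\vp)=m\,v(\vp')\in S^\circ(\lambda(w))$. This proves~(S3).

It remains to define $\cl(w)$. Consider the worlds reachable by paths
$w=w_0,w_1,\dots,w_r$ with $w_{i+1}\in K(w_i)$. On a shortest path we have
$K(w_{i+1})\not\subseteq K(w_i)$ for $i+1<r$, since otherwise $w_{i+1}$ could be
skipped. By~\eqref{eq:drop} we get $k(w_0)<\dots<k(w_{r-1})$, so $r\leq d+1$.
Thus the reachable worlds form a closed set of size at most $(|T|B^d+1)^{d+1}$.
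From every cluster that this set meets, add one world for each label of the
cluster. The result is small. It is still closed, because the worlds of a cluster
have the same kernel.
\end{proof}

\subsection{Algorithm}

Sketches can be glued along closed sets.

\begin{lemma}\label{lem:glue}
Let $Y_1,Y_2$ be sketches that agree on $X=Y_1\cap Y_2$, and let $X$ be closed in
both. Then $Y_1\cup Y_2$, with the transitive closure of the two relations, is a
sketch in which $Y_1$ and $Y_2$ are closed and keep their induced structure.
\end{lemma}

\begin{proof}
Let $R_1,R_2$ be the two relations. A shortest non-empty path between two given
worlds alternates between $R_1$ and~$R_2$, so its inner points lie in~$X$. An edge
inside $X$ belongs to both relations, so the path has at most two edges. If both
its ends lie in~$Y_1$, then all its points do, and the ends are related by~$R_1$.
So $Y_1$ keeps its induced structure.

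Let $y\in Y_1$ see $z\notin Y_1$. Then $xR_2z$ for some $x\in X$ with $x=y$ or
$yR_1x$. As $X$ is closed in~$Y_2$ and $z\notin X$, we get
$\lambda(z)\in A(x)\subseteq A(y)$. Hence the kernel of~$y$ is unchanged. The same
holds for~$Y_2$. So both sets are closed and (S3) holds. Condition (S1) passes to
the transitive closure. A cluster that meets both $Y_1$ and $Y_2$ also meets~$X$,
which gives~(S2).
\end{proof}

We define by induction on $i\in\N$ when a small sketch $X$ is \emph{$i$-good}. We
require, for every unmet demand of~$X$, that $i>0$ and that the demand is met in
some sketch $Z=X\cup Y$, where $X$ and $Y$ are closed in~$Z$ and $Y$ is small and
$(i-1)$-good.

\begin{lemma}\label{lem:good}
(a) Every $i$-good sketch is a closed subset of a complete sketch.

(b) In the sketch from Lemma~\ref{lem:kernel}, every set $\cl(w)$ is $|T|$-good.
\end{lemma}

\begin{proof}
(a) We use induction on~$i$. For each unmet demand of~$X$ take $Z=X\cup Y$ as in
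the definition. By induction $Y$ is closed in a complete sketch~$Y^*$. After
renaming worlds, glue $Z$ and $Y^*$ along~$Y$. In the resulting sketch $X$ is
closed, the chosen demand is met, and so are all demands of worlds outside~$X$.
Now glue these sketches, one for each unmet demand, along~$X$. The result is
complete.

(b) Let the \emph{rank} of a world be the number of types that label its strict
successors. Rank does not increase along~$R$. We show by induction on~$i$ that
$\cl(w)$ is $i$-good whenever $w$ has rank at most~$i$.

Let $(y,u)$ be a demand that is unmet in~$\cl(w)$. In the whole frame, $y$ has a
successor labelled~$u$. No such successor lies in the cluster of~$y$, since then
one would lie in~$\cl(w)$. Choose a successor $z$ of~$y$ that is labelled~$u$ and
has no strict successor labelled~$u$. The rank of~$z$ is smaller than that of~$y$,
and hence smaller than~$i$. So $Y=\cl(z)$ is $(i-1)$-good, and the demand is met in
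$\cl(w)\cup\cl(z)$.
\end{proof}

Algorithm~\ref{alg:main} is an alternating procedure that searches for a
$|T|$-good sketch. It rejects whenever a guess lacks the stated properties.

\begin{algorithm}[h]
\DontPrintSemicolon
\caption{Satisfiability over transitive frames}\label{alg:main}
\KwData{A formula $\varphi\in\PML$}
\textbf{guess} a small sketch $X$ in which some label satisfies $\varphi$\;
\For{$i=|T|,|T|-1,\dots,1$}{
  \lIf{$X$ is complete}{\textbf{accept}}
  \textbf{choose universally} an unmet demand of $X$\;
  \textbf{guess} a sketch $X\cup Y$ that meets it, with $X,Y$ closed and $Y$ small\;
  $X:=Y$\;
}
\textbf{accept} if and only if $X$ is complete\;
\end{algorithm}

\begin{lemma}\label{lem:upper}
Satisfiability of $\PML$ over transitive frames is in $\ExpSpace$.
\end{lemma}

\begin{proof}
By Lemmas~\ref{lem:label}, \ref{lem:inflate}, \ref{lem:kernel} and~\ref{lem:good},
the algorithm accepts exactly the satisfiable formulae. It runs for exponentially
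many rounds and handles sketches with at most $2N$ worlds. Condition (S3) consists
of two integer programs of exponential size, so it can be verified in
nondeterministic exponential time. Thus the algorithm works in alternating
exponential time.
\end{proof}

\subsection{Addressing successors}

We turn to the lower bound. It is convenient to give each world private integer
variables. A \emph{local condition} is a Boolean combination of letters and of
homogeneous linear equations, with integer coefficients, in integer variables and
terms $\sharp[\beta]$ with $\beta$ propositional. It \emph{holds} at a world if
some values of the variables make it true there. The values may differ from world
to world.

\begin{lemma}\label{lem:padding}
Given a local condition $\theta$ and a propositional formula~$\gamma$, one can
compute in polynomial time a formula~$\xi$ with the following properties. Its only
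constraints are equicardinalities, nested to depth at most two.
\begin{enumerate}
\item[(a)] If $\xi$ holds at a world $w$ of a transitive structure, then
$\gamma$ holds at~$w$, and $\theta$ holds everywhere in some induced substructure
that contains~$w$ and lies within $\{w\}\cup R(w)$.
\item[(b)] If $\theta$ holds everywhere in a strict partial order and $\gamma$
holds at~$w$, then the structure extends to a strict partial order in which $\xi$
holds at~$w$. The letters of $\theta$ and $\gamma$ are false at the new worlds.
\end{enumerate}
\end{lemma}

\begin{proof}
Introduce further variables for the counting terms, for repeated doubling
($y'=y$ and $y''=y+y'$) and for partial sums, and conjoin their defining
equations with~$\theta$. We may then assume that every equation has coefficients
$\pm1$, no repeated variable and at most one counting term.

Take a new letter $\act$ and new letters $P_y,N_y$ for each variable~$y$. Let
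$\varepsilon$ say that at most one new letter is true. In~$\theta$ replace
$\sharp[\beta]$ by $\sharp[\act\wedge\beta]$ and $y$ by
$\sharp[P_y]-\sharp[N_y]$, and move negative summands to the other side. Given
$\varepsilon$, each side counts a disjoint union, so we write it as one counting
term. Call the result~$\theta^*$. Put
$\eta=\varepsilon\wedge(\act\to\theta^*)$ and
$\xi=\act\wedge\gamma\wedge\eta\wedge\Box\eta$.

For (a), take the worlds of $\{w\}\cup R(w)$ that satisfy~$\act$. For (b), make
$\act$ true at all old worlds and process them top-down. At a world~$z$, add
$P_y$-worlds or $N_y$-worlds until each $\sharp[P_y]-\sharp[N_y]$ equals the value
chosen for $y$ at~$z$. The added worlds see nothing and are seen by $z$ and its
predecessors only. So the worlds processed earlier are unaffected.
\end{proof}

Fix $m\geq1$. The \emph{address} of a world is the bit string given by letters
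$p_1,\dots,p_m$. For $c\in\{1,2,3\}$ there are further letters
$q^c_1,\dots,q^c_m$ and a \emph{colour} letter~$k_c$. If the string
$q^c_1\dots q^c_m$ is non-zero at a world, we call it a \emph{request} of that
world. A request is \emph{granted} if some successor has this address.

Let $\theta_{\mathrm{req}}$ be the local condition which says, for each $c$ with a
non-zero string $q^c_1\dots q^c_m$, that
\[
\sharp[k_c]\neq0,\qquad \sharp[k_c]=2\sum_{j=1}^m y^c_j,\qquad
y^c_j=\begin{cases}\sharp[k_c\wedge\neg p_j]&\text{if $q^c_j$ is true,}\\
\sharp[k_c\wedge p_j]&\text{otherwise.}\end{cases}
\]

\begin{lemma}\label{lem:request}
(a) If $\theta_{\mathrm{req}}$ holds at a world, then its requests are granted.

(b) A strict partial order with no coloured worlds, in which all requests are
granted, extends to a strict partial order in which $\theta_{\mathrm{req}}$ holds
everywhere. Each new world is either \emph{blank}, meaning that it has no
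successors and satisfies only a colour letter, or a copy of a world with a
requested address. A copy has the successors of its original and, apart from the
colour, the same letters.
\end{lemma}

\begin{proof}
The sum $\sum_jy^c_j$ is the total Hamming distance between the request and the
addresses of the successors of colour~$c$. So the condition says that there are
such successors and that their average distance is~$1/2$. One of them then has
distance~$0$, which proves~(a).

For (b), process the old worlds top-down. Suppose that $w$ has a request
number~$c$, and let $D$ be the current value of $2\sum_jy^c_j-\sharp[k_c]$ at~$w$.
A new blank world of colour~$c$, seen by $w$ and its predecessors, raises $D$ by
at least one, because the request is non-zero. Add such worlds until $D>0$. Then
copy at~$w$ a successor that grants the request, $D$ times, and give the copies
colour~$c$ only. Each copy lowers $D$ by one, so the condition for $c$ now holds
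at~$w$. The conditions for the other colours are unaffected, and so are the worlds
processed or added earlier. The copies satisfy $\theta_{\mathrm{req}}$ because
their originals do.
\end{proof}

A relation between the address, the requests and other letters of a world can be
expressed by a propositional formula of polynomial size, with auxiliary letters,
whenever it is decidable in polynomial time. We impose such relations only at
worlds with a non-zero address.

\subsection{The lower bound}

\begin{lemma}\label{lem:lower}
For every language in $\ExpSpace$ there is a polynomial-time map from inputs to
formulae $\xi\wedge(\sharp[o]\leq1)$, where $o$ is a letter and $\xi$ is as in
Lemma~\ref{lem:padding}, with the following properties. If the input is in the
language, then the formula is satisfiable over a strict partial order. If the
formula is satisfiable over a transitive frame, then the input is in the language.
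\end{lemma}

\begin{proof}
The language is accepted by an alternating exponential-time machine. We may
assume that it first makes a fixed sequence of existential and universal binary
choices and then computes deterministically. The Cook--Levin construction gives,
for each input, a quantified Boolean formula
\[
\Psi=Q_1x_1\dots Q_rx_r\,(C_1\wedge\dots\wedge C_s)
\]
of exponential size that is true exactly when the input is accepted. The numbers
$r,s$, the quantifier~$Q_i$ and the clause~$C_j$ can be computed in polynomial time
from the input and the binary indices. By adding tautologies we assume that $C_j$
is $x_j\vee\neg x_j$ for $j\leq r$. We write $(i,b)$ for the literal saying that
$x_i$ has value~$b$.

We represent a partial assignment by the set of literals that a world can still
see. We use non-zero addresses of polynomial length and of four kinds:
$\Node(i,b,e)$ with $0\leq i\leq r$ and $b,e\in\{0,1\}$, then $\Clause(j)$,
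$\Ptr(i,b)$ and $\Lit(i,b)$. The last two kinds store $(i,b)$ in the same bits.
Let the propositional formula $\lit$ say that the address is of kind~$\Lit$. Let
$\theta$ be the conjunction of $\theta_{\mathrm{req}}$ with the following
conditions.
\begin{enumerate}
\item A world $\Node(i,b,e)$ with $i<r$ requests $\Node(i+1,0,e_0)$ and
$\Node(i+1,1,e_1)$ for some bits $e_0,e_1$. If $e=1$, then at least one of these
bits is~$1$ when $Q_{i+1}=\exists$, and both are when $Q_{i+1}=\forall$.
\item A world $\Node(r,b,e)$ requests $\Clause(s)$ if $e=1$, and $\Clause(r)$ if
$e=0$.
\item A world $\Node(i,b,e)$ with $i\geq1$ requests $\Ptr(i,b)$.
\item A world $\Clause(j)$ requests $\Ptr(i,b)$ for some literal $(i,b)$ of~$C_j$.
If $j>1$, it also requests $\Clause(j-1)$.
\item A world $\Ptr(i,b)$ has a $\lit$-successor, and all its $\lit$-successors
have address $\Lit(i,b)$.
\item A world $\Node(i,b,e)$ satisfies $\sharp[o]\neq0$ and
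$\sharp[\lit]=(2r-i)\cdot\sharp[o]$.
\end{enumerate}
Conditions 1--4 are propositional. Condition~5 is expressed bit by bit, with
implications $p_j\to\sharp[\lit\wedge\neg p_j]=0$ and
$\neg p_j\to\sharp[\lit\wedge p_j]=0$ for the bits that store~$(i,b)$. For
condition~6 we store $2r-i$ in binary in letters~$g_j$. We let $y_j=\sharp[o]$ if
$g_j$ is true and $y_j=0$ otherwise, and require $\sharp[\lit]=\sum_j2^jy_j$. So
$\theta$ is a local condition of polynomial size. Let $\gamma$ say that the
address is $\Node(0,0,1)$, and take $\xi$ from Lemma~\ref{lem:padding}.

Suppose that $\xi\wedge(\sharp[o]\leq1)$ is satisfiable over a transitive frame.
Pass to the substructure from Lemma~\ref{lem:padding}(a). There all requests are
granted and every world sees at most one $o$-world. Let $w$ have address
$\Node(i,b,e)$, and let $\Lambda(w)$ be the set of literals $(j,b')$ such that $w$
sees a world $\Lit(j,b')$. By condition~6, $|\Lambda(w)|\leq2r-i$. By transitivity
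and conditions 1, 3 and~5, the set $\Lambda(w)$ contains both literals of each
$x_j$ with $j>i$. By conditions 1, 2, 4 and~5, applied to the tautological
clauses, it contains a literal of every variable. This accounts for $2r-i$
literals. Hence $\Lambda(w)$ contains exactly one literal of each of
$x_1,\dots,x_i$.

These literals define an assignment~$\sigma_w$, and $\sigma_w(x_i)=b$ for $i\geq1$
by conditions 3 and~5. If $w$ sees a world $z$ with address $\Node(i+1,b',e')$, then
$\Lambda(z)\subseteq\Lambda(w)$, so $\sigma_z$ extends $\sigma_w$ by $x_{i+1}=b'$.
We claim that $e=1$ implies that
$Q_{i+1}x_{i+1}\dots Q_rx_r\,(C_1\wedge\dots\wedge C_s)$ is true under~$\sigma_w$.
For $i=r$, conditions 2, 4 and~5 put a literal of every clause into~$\Lambda(w)$.
For $i<r$ the claim follows from condition~1 by downward induction. The case $i=0$
shows that $\Psi$ is true.

Conversely, suppose that $\Psi$ is true. Take one world $\Lit(i,b)$ for each of
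the $2r$ literals, and one $o$-world with address zero. Take a full binary tree of
$\Node$-worlds, one for each assignment to an initial segment of the variables,
where $e$ is the truth value of the remaining formula. Attach to each leaf its own
chain of $\Clause$-worlds, each of which selects a literal that is true under the
leaf's assignment. Give every request $\Ptr(i,b)$ its own world, which sees
$\Lit(i,b)$. Let the leaves see the $o$-world, and take the transitive closure.

In this strict partial order a node at level~$i$ sees exactly the $2r-i$ literals
consistent with its assignment. So conditions 1--6 hold and all requests are
granted. Apply Lemma~\ref{lem:request}(b). It adds no $\lit$-worlds and no
$o$-worlds, so conditions 1--6 remain true, also at the copies. Finally apply
Lemma~\ref{lem:padding}(b).
\end{proof}

\begin{theorem}\label{thm:main}
Satisfiability of $\PML$ is $\ExpSpace$-complete over each of the following
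classes of finite frames: transitive frames, serial transitive frames, strict
partial orders and partial orders. Over the first three classes, hardness needs
only equicardinality and one occurrence of $\sharp[o]\leq1$.
\end{theorem}

\begin{proof}
For transitive frames combine Lemmas~\ref{lem:upper} and~\ref{lem:lower}. For
strict partial orders, restrict Algorithm~\ref{alg:main} to irreflexive sketches.
Lemmas~\ref{lem:inflate} and~\ref{lem:glue} preserve irreflexivity, and
Lemma~\ref{lem:lower} applies as it stands.

For serial transitive frames, test
$\varphi\wedge\Diamond\top\wedge\Box\Diamond\top$ over transitive frames. For
hardness, add to the model from Lemma~\ref{lem:lower} a world that sees only
itself, is seen by all worlds and satisfies no letter.

A labelling of a partial order is correct exactly when its strict part is correct
for the shifted targets $S(u)-v(u)$. Disjointness of targets was used only
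for~(S2), which is vacuous in strict orders. So the upper bound carries over, with
$2\Delta$ in place of~$\Delta$. For hardness, rewrite the constraints of the
formula from Lemma~\ref{lem:lower}, innermost first, so that they ignore the
current world. To do so, distinguish which of the counted formulae hold at that
world and adjust the constant. Each constraint has at most two counting terms and
the nesting depth is at most two, so the size stays polynomial.
\end{proof}

\section{Fragments and extensions}

In the first two subsections $\ell$ is the product of the moduli in~$\varphi$, so
$\log_2\ell=O(n)$.

\subsection{The logic without thresholds}

\begin{lemma}\label{lem:exptime}
With comparisons and congruences, but without thresholds, satisfiability over
transitive frames is in $\ExpTime$. It is $\ExpTime$-hard already with
equicardinality alone.
\end{lemma}

\begin{proof}
For hardness, take an alternating polynomial-space machine with binary branching
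whose computations all terminate. Use its configurations as non-zero addresses.
An existential configuration requests one of its successor configurations, a
universal one requests both, and rejecting configurations are forbidden. Let
$\theta$ be the conjunction of these rules with $\theta_{\mathrm{req}}$, and let
$\gamma$ describe the initial configuration. By Lemmas~\ref{lem:padding}
and~\ref{lem:request}, a transitive model of $\xi$ yields an accepting computation
tree, and the transitive closure of such a tree extends to a model of~$\xi$.

For the upper bound, write $\Diamond\psi$ as $\neg(-\sharp[\psi]\geq0)$. Then all
inequalities have the form $t\geq0$, so for every target~$S$
\begin{equation}\label{eq:scale}
\mathbf s\in S\quad\text{implies}\quad\ell\,\mathbf s\in S^\circ .
\end{equation}
Call $U\subseteq T$ \emph{realisable} if it is exactly the set of labels of some,
possibly empty, correct transitive labelled frame. Realisable sets are closed
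under unions, so every $U$ has a largest realisable subset $\Real(U)$. By
Lemma~\ref{lem:label} it suffices to compute $\Real(T)$.

Say that $F\subseteq T$ \emph{supports} a target~$S$ if $v(\vx)\in S$ for some
$\vx\in\N^T$ whose support is exactly~$F$. If $\vx$ and $\vx'$ are two solutions,
then so is $\vx+\ell\vx'$ by~\eqref{eq:scale}. So if some subset of~$U$
supports~$S$, then there is a largest one, which we call $\Supp_S(U)$. Otherwise
$\Supp_S(U)$ is undefined. It can be computed in exponential time. Indeed, to
decide whether there is a solution in~$\N^U$, possibly with $\vx_u\geq1$ for a
given~$u$, it suffices by Lemma~\ref{lem:sparse} to try all supports of polynomial
size.

Let $F=\Supp_S(U)$, with a solution $\vx$ of support~$F$. We claim that
\begin{equation}\label{eq:span}
\text{if $u\in U\setminus F$, then $v(u)$ is not in the span of the vectors of $F$.}
\end{equation}
Otherwise $g\,v(u)=v(\vz)$ for some integer $g\geq1$ and some $\vz\in\Z^F$. For
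large~$m$, the vector $(1+m\ell)\vx-\vz$ with the extra entry $g$ at~$u$ would be a
solution with a larger support.

\begin{algorithm}[h]
\DontPrintSemicolon
\caption{Computing $\Real(U)$}\label{alg:real}
\KwData{A set $U\subseteq T$}
$G:=\emptyset$\;
\Repeat{$G$ does not change}{
 \ForEach{target $S$}{
  $U_S:=\{u\in U\mid S(u)=S\}$;\quad $E:=G$\;
  \While{$F:=\Supp_S(E\cup U_S)$ is defined and $E\not\subseteq F$}{$E:=\Real(E\cap F)$\;}
  \lIf{$F$ is defined}{$G:=G\cup U_S$}
 }
}
\textbf{return} $G$\;
\end{algorithm}

Consider Algorithm~\ref{alg:real}. When $E\not\subseteq F$, the vectors of
$E\cap F$ span a smaller space than those of~$E$, by~\eqref{eq:span}. So the inner
loop runs at most $d$ times and the recursion has depth at most~$d$. Each call
makes at most $d\,|T|(|T|+1)$ recursive calls, and the total time is exponential.
We prove correctness, assuming it for the recursive calls.

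The sets $E\subseteq G$ stay realisable. Suppose that $U_S$ is added to~$G$. At
that moment $E\subseteq F\subseteq E\cup U_S$. Take a correct transitive frame with
label set~$E$ and add one world for each type in~$U_S$. Let each new world see all
old worlds and those new worlds whose labels lie in~$F$. Then a new world sees
exactly the labels in~$F$. Let $A(w)$ be the set of labels that $w$ sees. This is
a complete sketch with empty kernels: $A(w)$ supports the target of~$w$ by some
solution~$\vx$, and (S3) holds with $\vp=\ell\vx$. By Lemma~\ref{lem:inflate} the
set $E\cup U_S$ is realisable, and hence so is $G\cup U_S$.

Now suppose that the final $G$ omits a label of a correct transitive frame with
labels in~$U$. Choose a world $w$ with $\lambda(w)\notin G$ whose strict successors
all have labels in~$G$. Their labels form a realisable set $E_0\subseteq G$. Let
$S=S(\lambda(w))$, and let $F_0$ be the set of labels that $w$ sees. Then $F_0$
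supports~$S$ and $E_0\subseteq F_0\subseteq E_0\cup U_S$. In the last pass, the
inner loop for $S$ therefore maintains $E_0\subseteq E$, and $F\supseteq F_0$ is
always defined. So $\lambda(w)$ is added to~$G$, a contradiction.
\end{proof}

\subsection{The logic without comparisons}\label{sec:nocomp}

\begin{lemma}\label{lem:nocomp}
With thresholds and congruences, but without comparisons, satisfiability over
transitive frames is in $\NExpTime$. With only $\Diamond$ and congruences it is
in $\PSpace$.
\end{lemma}

\begin{proof}
Let the thresholds be $\sharp[\psi_j]\geq b_j$, where we may assume $b_j\geq1$.
Let $J(u)$ be the set of indices of the thresholds that are false in the type~$u$.
A type is \emph{free for~$u$} if it satisfies no $\psi_j$ with $j\in J(u)$. If all
types in a set $A$ are free for~$u$, then
\begin{equation}\label{eq:free}
\vp=(\ell,\dots,\ell)\in\N^A\quad\text{satisfies}\quad v(\vp)\in S^\circ(u).
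\end{equation}

Fix a correct transitive labelled frame, and apply these notions to worlds through
their labels. If $wRz$, then $J(w)\subseteq J(z)$, so whatever is free for $z$ is
free for~$w$. Let $K(w)$ be the set of successors of~$w$ that are not free for~$w$.
Then $|K(w)|\leq\sum_jb_j$.

The \emph{content} of a set of worlds is a pair. Its first component is the set of
$j$ such that $\psi_j$ holds at some member. Its second component is the subgroup
of $\prod_j\Z/c_j\Z$ generated by the congruence coordinates of the members'
vectors. Chains of contents under inclusion have length~$O(n)$. Fix a top-down
list of all worlds. Go through the free successors of~$w$ in this order and keep
those that enlarge the content of the earlier ones. They form a set $W(w)$ of
$O(n)$ \emph{witnesses}, with the same content as the set of all free successors.

There is a vector $\vx$ over~$\N$, indexed by the labels of the witnesses, with
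\begin{equation}\label{eq:witness}
v(K(w))+v(\vx)\in S(\lambda(w)).
\end{equation}
Indeed, as the group is finite, we can choose $\vx$ to contribute the same
remainders as all free successors together. Then we add a large multiple of $\ell$
to each entry. This does not affect the false thresholds. A true threshold either
has a witness that satisfies~$\psi_j$, or is reached by $K(w)$ alone.

Let the \emph{level} of~$w$ be the pair consisting of $J(w)$ and the content of the
free strict successors of~$w$. Along $R$ the first component grows and the second
shrinks, so the level changes $O(n)$ times on any path. It does change from $w$ to
a witness $z$ that is a strict successor. To see this, note that the free strict
successors of~$z$ are free successors of~$w$ listed before~$z$. So their content
does not include the content of~$\{z\}$.

Start from a world whose label satisfies~$\varphi$, and let $X$ be the set of
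worlds reachable by steps from a world $w$ into $K(w)\cup W(w)$. Consider a
shortest path. Only its last step can stay within a cluster, since $K$ and $W$ are
constant on clusters. A step from $w$ to $z\in K(w)$ with $J(z)=J(w)$ is not
followed by a step into $K(z)$, since $K(z)\subseteq K(w)$. So, apart from the last
step, at least one of any two consecutive steps changes the level. Hence shortest
paths have length $O(n)$ and $|X|=2^{O(n^2)}$. For $w\in X$ let $A(w)$ be the set
of labels of its free successors in~$X$. By~\eqref{eq:free} and~\eqref{eq:witness}
this makes $X$ a complete sketch with kernels~$K(w)$. By Lemma~\ref{lem:inflate},
guessing such a sketch is a correct $\NExpTime$ procedure.

If all $b_j$ equal~$1$, then all sets $K(w)$ are empty. We guess a type that
satisfies~$\varphi$ and verify it by the following alternating procedure, with
recursion depth limited to the number $O(n)$ of possible level changes. To verify a
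type~$u$, guess sets $C$ and $D$ of $O(n)$ types that are free for~$u$. Check that
the types in~$C$ have target~$S(u)$, that $J(u)\subseteq J(u')$ for all $u'\in D$,
and that $v(\vx)\in S(u)$ for some $\vx\in\N^{C\cup D}$. Then verify a universally
chosen type from~$D$, accepting if $D$ is empty. This takes alternating polynomial
time.

A correct frame gives an accepting run, in which $C$ holds the labels of the
witnesses in the current cluster and $D$ those of the other witnesses. Conversely,
take an accepting run. For each call create a world labelled~$u$ and a separate
world for each type in~$C$. Let them all see the worlds for~$C$ and all worlds
created in the subtree of calls below. Let $A(w)$ be the set of labels that $w$
sees. All these labels are free for~$w$, so by~\eqref{eq:free} we obtain a complete
sketch, and Lemma~\ref{lem:inflate} applies.
\end{proof}

\begin{theorem}\label{thm:table}
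Over finite transitive frames, with or without congruences, satisfiability of
modal logic is $\PSpace$-complete with neither thresholds nor comparisons,
$\ExpTime$-complete with comparisons only, $\NExpTime$-complete with thresholds
only, and $\ExpSpace$-complete with both.
\end{theorem}

\begin{proof}
Over transitive frames, basic modal logic is $\PSpace$-hard~\cite{Ladner} and modal
logic with thresholds is $\NExpTime$-hard~\cite[Theorem~5]{KP}. Both have the
finite model property over these frames~\cite{KSZ,KP}. The rest follows from
Theorem~\ref{thm:main} and Lemmas~\ref{lem:exptime} and~\ref{lem:nocomp}.
\end{proof}

\subsection{Several relations and global counting}

Now let structures have relations $R_1,\dots,R_k$, where the input declares which
of them are transitive, and let $R_0$ be the universal relation. The term
$\sharp_i[\psi]$ counts $R_i$-successors. A constraint is \emph{unmixed} if all its
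summands have the same index~$i$. The constraints for $R_0$ are those of~$\POne$.
They express global assumptions by $\sharp_0[\neg\psi]=0$ and nominals by
$\sharp_0[p]=1$.

\begin{theorem}\label{thm:many}
Finite satisfiability of formulae over $R_0,\dots,R_k$ with unmixed constraints is
$\ExpSpace$-complete.
\end{theorem}

\begin{proof}
Only the upper bound is needed. We may assume that some relation is declared
transitive. Define types and vectors as before. Let $S_i(u)$ arise from $S(u)$ by
replacing with $\Z$ each factor whose constraint does not refer to~$R_i$. Frames
with the same number of worlds of each label can be superimposed. So $\varphi$ has
a finite model exactly when there is $\chi\in\N^T$, positive on a type that
satisfies~$\varphi$, such that for each~$i$ some labelled frame of the right kind
has label counts $\chi$ and is correct for the targets~$S_i(u)$. For $i=0$ this
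says that the types in the support of~$\chi$ have a common target $S_0$ and that
$v(\chi)\in S_0$.

Add to $T$ a type $*$ with vector $0$ and target~$S_0$, and adjust $B$ and $N$
accordingly. For each transitive~$R_i$, add to the corresponding frame a root
labelled~$*$ that sees all other worlds. Lemma~\ref{lem:kernel} gives the root a
set~$A$ that depends only on~$\chi$. The label counts $\chi'$ of its kernel are
given by $\chi$ outside~$A$. So $A$ and $\chi'$ are the same for all~$i$.

The algorithm guesses $S_0$, a set $A$ of types other than~$*$, and counts
$\chi'\leq N$ for the remaining types other than~$*$. Let $U$ be the union of $A$
and the support of~$\chi'$. The algorithm checks the following.
\begin{enumerate}
\item Some $u\in U$ satisfies $\varphi$, and $S_0(u)=S_0$ for all $u\in U$.
\item For each transitive $R_i$ there is a $|T|$-good sketch, for the
targets~$S_i(u)$, that contains a world $w$ labelled~$*$ with $A(w)=A$ and with
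kernel counts~$\chi'$.
\item For each other $R_i$ with $i\geq1$ and each $u\in U$ there is
$\vx\in\N^U$, bounded by $\chi'$ outside~$A$, with $v(\vx)\in S_i(u)$.
\end{enumerate}
This takes alternating exponential time. By Lemma~\ref{lem:good}(b) the checks
succeed if $\varphi$ has a finite model.

Suppose that they succeed. Extend each sketch from check~2 to a complete one and
restrict it to the successors of~$w$. The restriction is a complete sketch with all
sets $A(z)$ contained in~$A$. Lemma~\ref{lem:inflate} turns it into a correct frame
in which every type of~$A$ occurs and the other counts are~$\chi'$. By (S3) at~$w$
there are vectors $\chi$ with $v(\chi)\in S_0$ that equal $\chi'$ outside~$A$ and
are arbitrarily large on~$A$. Choose one that dominates the counts of all these
frames and all vectors from check~3. Fill up each transitive frame to $\chi$ with
new worlds that nobody sees, each having the label and the successors of an old
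world. For the other relations choose successors according to the vectors from
check~3.
\end{proof}

The restriction to unmixed constraints is necessary. The proof below uses a budget
counter, a standard device for lossy counter machines~\cite{Mayr}.

\begin{proposition}\label{prop:undec}
If constraints may mix two transitive relations $R_1,R_2$, then finite
satisfiability with global assumptions is undecidable.
\end{proposition}

\begin{proof}
Given a deterministic two-counter machine, build a machine with a third counter.
It simulates the given machine and increments the third counter after each
simulated step. When the simulation halts, it empties all counters and restarts.
The new machine has a periodic run if and only if the given machine halts from
empty counters.

Use letters $P_1,\dots,P_4$, and let some worlds carry a state and a phase
$i\in\{1,2\}$. We assert that such a world exists, and globally that each such
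world has the following properties. Its state and the numbers
$\sharp_{3-i}[P_j]$ for $j\leq3$ form a configuration. The numbers $\sharp_i[P_j]$
for $j\leq3$ are the counters of the next configuration. The equation
$\sum_{j\leq4}\sharp_1[P_j]=\sum_{j\leq4}\sharp_2[P_j]$ holds. Finally, some
$R_i$-successor carries the next state and the phase~$3-i$.

By transitivity, the four $R_i$-counts of this successor are at most those of the
world itself. In a finite model, following such successors leads to a cycle. On
the cycle the sum is constant, so nothing is lost and we obtain a periodic run.
Conversely, a periodic run, taken with an even period, gives a cycle of worlds
joined alternately by $R_1$ and~$R_2$. Let both ends of each edge see, through the
relation of that edge, the same $P_j$-worlds. These worlds have no successors, and
$P_4$ is used to keep the sum constant.
\end{proof}

\section{Conclusions and future work}

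\subsection{Conclusions}

Presburger modal logic is $\ExpSpace$-complete over finite transitive frames. The
proofs show what each kind of counting contributes. Comparisons let a world ask for
successors by address, which produces chains of exponential length. Thresholds
force exponentially many worlds to be shared. With both, a subset of the shared
worlds can be handed along a chain and serves as a memory of exponential size.
Congruences add no complexity in any of the four cases.

\subsection{Future work}

Our results do not cover the class of all preorders. A copy of a strict successor
does not see itself, and making it reflexive changes its counts. For partial orders
a shift of the targets repairs this, but in general whole clusters would have to be
copied. It would also be interesting to know whether the $\ExpSpace$ bound survives
when successor sets may be infinite and comparisons are read as comparisons of
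cardinals.

\end{document}
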